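\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}

\title{A Note on Reversing Markov's Inequality: From High-Probability to In-Expectation Guarantees without a Witness Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The excess risk of a learner can be bounded with high probability or in expectation. Markov's inequality turns the second kind of guarantee into the first. For the opposite direction one usually restricts the loss, by boundedness or by the witness condition, and the rate may still get worse. We show that both drawbacks disappear if the guarantee holds over a convex family of distributions, as in agnostic PAC learning, and if we may change the learner. Suppose that excess risk $\Gamma/\delta$ can be reached with probability $1-\delta$ from $n$ examples, by learners that may depend on $\delta$. Then expected excess risk $70\Gamma$ can be reached from $3n$ examples. This requires the minimax theorem to hold, but no condition on the size or the tails of the loss. A guarantee at the single confidence level $3/4$ can be transformed with $O(n\log n)$ examples, and we show that this logarithm is necessary.
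\end{abstract}

\section{Introduction}
A high-probability guarantee says that the excess risk of a learner is at most $\epsilon(\delta,n)$, except on a fraction $\delta$ of the samples of size $n$. It says nothing about the remaining samples, and with an unbounded loss these may dominate the expectation. \citet[Theorem 1]{mey} controls them with the $(u,c)$-witness condition of \citet{gm}, and bounds the expected excess risk by
\begin{equation}\label{eq:mey}
\frac1c\big[\epsilon(\delta,n)+(u-\epsilon(\delta,n))\delta\big],\qquad\text{where } u\ge\epsilon(\delta,n).
\end{equation}
This turns $\epsilon(\delta,n)=\frac{1}{\delta n}$ into a rate of $\frac1{\sqrt n}$, and $\epsilon(\delta,n)=\frac1n\ln\frac1\delta$ into a rate of $\frac{\ln n}{n}$. Mey leaves open whether the first loss is avoidable.

The standard alternative is to integrate the tail bound. This needs one learner that works for all $\delta$ at once, whereas a PAC learner may depend on $\delta$, and with heavy tails it sometimes has to \citep{dllo}. Moreover, for $\epsilon(\delta,n)=\frac1{\delta n}$ integration loses a logarithm if the excess risk is bounded, and gives nothing otherwise. One may also boost the confidence first. The known ways to do this use additional structure, such as a bounded loss \citep{hklw}, exp-concavity \citep{mehta}, or a triangle inequality \citep{hs}. \citet{mvs} compare the best possible guarantees of the two kinds, which we call $\epsilon^*(\delta,n)$ and $\gamma^*(n)$. Their Proposition 2 is the Markov bound $\delta\epsilon^*(\delta,n)\le\gamma^*(n)$. Their results in the other direction (Theorem 8 and Proposition 9) use a bounded parameter set or an approximate triangle inequality.

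In this note we show that the Markov bound can be reversed without any such structure. If the family of distributions is convex and the minimax theorem applies, then
\[
\frac{1}{70}\,\gamma^*(3n)\;\le\;\sup_{\frac1{32n}\le\delta\le\frac14}\delta\,\epsilon^*(\delta,n)\;\le\;\gamma^*(n).
\]
In this setting the witness condition can be dropped, and both examples above keep the rate $\frac1n$. The reason is that a high-probability guarantee over a convex family already limits the curvature of the optimal risk as a function of the distribution. Unlike \eqref{eq:mey}, our result concerns a new learner and a family of distributions, and we show by examples that both changes are needed. We prove that the new learner exists, and make no claim about computing it efficiently.

\section{Preliminaries}
We write $z=(x,y)\in\cZ$ for an example and $l(f,z)$ for the loss of a predictor $f\in\cF$ on it. The product structure plays no role, so we allow any jointly measurable $l:\cF\times\cZ\to(-\infty,\infty]$. The examples are i.i.d.\ from an unknown member of a family $\cP$ of distributions. Let $\cM$ be the set of finite mixtures of members of $\cP$. The family is \emph{convex} if $\cM=\cP$. Examples are the family of all distributions, and families given by moment constraints such as $\E|y|^p\le1$ or $\E[y^2\mid x]\le1$.

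For $P\in\cM$ we assume that the risk $R_P(f):=\E_{z\sim P}[l(f,z)]$ exists in $(-\infty,\infty]$, and that $R^*(P):=\inf_{f\in\cF}R_P(f)$ is finite. As an infimum of affine functions, $R^*$ is concave. The \emph{excess risk} is $X_f^P:=R_P(f)-R^*(P)\in[0,\infty]$, and we call $f$ \emph{$\epsilon$-good for $P$} if $X^P_f\le\epsilon$. A \emph{learner} is a possibly randomized measurable map from an $n$-sample to a predictor $f_n\in\cF$. A \emph{prior} is a finitely supported distribution on $\cM$, and $[P]$ is the point mass at $P$.

\subsection{High-Probability and In-Expectation}
A learner has the \emph{high-probability guarantee} $\epsilon(\delta,n)$ at level $\delta$ if
\begin{equation}\label{eq:hp}
\Pr\big(X^P_{f_n}>\epsilon(\delta,n)\big)\le\delta\qquad\text{for all }P\in\cP,
\end{equation}
where the sample is drawn from $P$. Different levels may use different learners. We write $\epsilon^*(\delta,n)$ for the infimum of the values that some learner guarantees. For in-expectation guarantees we set
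\[
\gamma^*(n):=\inf_{\text{learner}}\ \sup_{P\in\cP}\E_n[X^P_{f_n}],
\qquad
\gamma^B(n):=\sup_{\pi}\ \inf_{\text{learner}}\ \sum_P\pi(P)\,\E_n[X^P_{f_n}].
\]
Here $\pi$ runs over the priors on $\cP$, and $\E_n$ averages over the sample from $P$ and the randomness of the learner.

We call the problem \emph{regular} if $\gamma^*(n)=\gamma^B(n)$ for all $n$. By the minimax theorem of Wald and Le Cam \citep[see][Section 46]{strasser}, this is the case if $\cP$ is dominated by a $\sigma$-finite measure, $\cF$ is a locally compact separable metric space, and all sets $\{f:R_P(f)\le r\}$ with $P\in\cP$ and $r\in\mathbb R$ are compact. These conditions are qualitative, and they allow unbounded and even infinite excess risks.

Domination is not always needed. Let $\cZ\subset\mathbb R^d$ be closed, $\cF$ compact metric, $l$ real-valued, non-negative and continuous, and $\cP=\{P:\E_P[\psi]\le1\}$ for a continuous $\psi\ge0$. Split $\cZ$ into countably many bounded Borel cells, on whose closures every $l(f,\cdot)$ varies by at most $\eta$. Round each example to a minimizer of $\psi$ on the closure of its cell. This maps $\cP$ into a dominated subfamily and changes each excess risk by at most $2\eta$. Hence $\gamma^*\le\gamma^B+2\eta$ for all $\eta>0$, and the problem is regular.

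\section{High-Probability Implies In-Expectation}
We first record how far one can get with the witness condition and an unchanged learner. This is the benchmark for our main theorem.

\paragraph{The Witness Condition}
Fix $P$ with a risk minimizer $f^*$, and let $L_f:=l(f,\cdot)-l(f^*,\cdot)$. For $u>0$ and $c\in(0,1]$, the $(u,c)$-witness condition asks that $\E[L_f\mathbf 1\{L_f\le u\}]\ge c\,\E[L_f]$ for all $f\in\cF$. The left side is at most $u$, so the condition forces $X^P_f\le u/c$ for every $f$. The usual tail integration then gives the following.

\begin{theorem}\label{thm:witness}
Assume the $(u,c)$-witness condition, and let one learner satisfy \eqref{eq:hp} for all $\delta\in(0,1)$, with $\epsilon(\cdot,n)$ non-increasing. Then
\begin{equation}\label{eq:integral}
\E_n[X^P_{f_n}]\le\int_0^1\min\Big\{\epsilon(s,n),\frac uc\Big\}\,ds,
\end{equation}
and no smaller bound holds for all such problems and learners.
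\end{theorem}
\begin{proof}
The expectation is the integral over $s$ of the $(1-s)$-quantile, which is at most the integrand in \eqref{eq:integral}. For sharpness let $z$ be uniform on $(0,1)$, $q\in(0,1)$ and $\cF=[0,(1-q)u/c]$. Set $l(f,z)=cf/(1-q)$ if $z>q$, and $l(f,z)=(1-c)f/q$ otherwise. Then $X^P_f=f$, and the witness condition holds. The learner $f_n=\min\{\epsilon(z_1,n),(1-q)u/c\}$ satisfies \eqref{eq:hp}, and its expected excess risk tends to the integral as $q\to0$.
\end{proof}

The integral is at most $\delta u/c+(1-\delta)\epsilon(\delta,n)$, and hence at most \eqref{eq:mey}. For $\epsilon(\delta,n)=\frac1{\delta n}$ and $nu\ge c$ it equals $\frac1n(1+\ln\frac{nu}{c})$. To remove the logarithm, or the dependence on $u$, we therefore have to change the learner.

\paragraph{The Mixture Condition}
We say that the \emph{$(n,\epsilon_0)$-mixture condition} holds if some learner $A_0$, given $n$ examples from any $P\in\cM$, returns an $\epsilon_0$-good predictor for $P$ with probability at least $\frac34$. For a convex family this is not an additional assumption, since it follows from \eqref{eq:hp} at any level $\delta\le\frac14$. We can now state the main result.

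\begin{theorem}\label{thm:main}
Let $k,T\ge1$ be integers, $\delta_0:=1$, and $0<\delta_j\le4^{-j}$ for $j=1,\dots,T$. Assume that for each such $j$ some learner $A_j$ has the guarantee $\epsilon(\delta_j,n)$ at level $\delta_j$. Under the $(n,\epsilon_0)$-mixture condition,
\begin{equation}\label{eq:main}
\gamma^B\big((k+1)n\big)\le\sum_{j=1}^T\delta_{j-1}^{\,k}\,\epsilon(\delta_j,n)+\Big(15+21\,\delta_T^{\,k}\,n\ln(15n)\Big)\epsilon_0 .
\end{equation}
If $\cP$ is convex, this holds with $\epsilon_0=\epsilon(\delta_1,n)$ and no further assumption. If the problem is regular, the same bound holds for $\gamma^*((k+1)n)$.
\end{theorem}

For a regular convex problem and $k=T=1$ we get $\gamma^*(2n)\le(16+21\delta n\ln(15n))\,\epsilon(\delta,n)$ for every $\delta\le\frac14$. This has the shape of \eqref{eq:mey}, but the guarantee itself now supplies the scale that $u$ supplied there.

The proof compares two functionals of a prior $\pi$ with mean $\bar\pi:=\sum_P\pi(P)P$, namely
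\[
J(\pi):=R^*(\bar\pi)-\sum_P\pi(P)R^*(P)=\inf_{f\in\cF}\sum_P\pi(P)X^P_f,
\qquad
I(\pi):=\sum_P\pi(P)\,\mathrm{KL}(P\,\|\,\bar\pi).
\]
The first is the statistical information of \citet{degroot}. The second is the mutual information between $P\sim\pi$ and one example from $P$. We use two facts, which follow directly from the definitions. First, if one predictor is $\epsilon$-good for all atoms of $\pi$, then $J(\pi)\le\epsilon$. Second, if $\pi=\sum_rw_r\pi_r$ is a mixture of priors, then
\begin{equation}\label{eq:chain}
J(\pi)=\sum_rw_rJ(\pi_r)+J\Big(\sum_rw_r[\bar\pi_r]\Big),\qquad\text{and likewise for }I .
\end{equation}

For mixable losses, the curvature of $R^*$ is bounded by a multiple of the curvature of the entropy \citep{erw}. Our first lemma derives an approximate version of this property from learnability alone.

\begin{lemma}\label{lem:curv}
Assume the $(n,\epsilon_0)$-mixture condition. Every prior $\pi$ with at most two atoms satisfies
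\begin{equation}\label{eq:two}
J(\pi)\le2\epsilon_0+16n\epsilon_0I(\pi).
\end{equation}
Every prior $\pi=\sum_{r=0}^sw_r[P_r]$ satisfies
\begin{equation}\label{eq:many}
J(\pi)\le2\epsilon_0\sum_{r=0}^s(r+1)w_r+16n\epsilon_0I(\pi).
\end{equation}
\end{lemma}
\begin{proof}
\emph{Close pairs.} Let $\sigma=\frac12[P]+\frac12[Q]$ with $I(\sigma)\le\frac1{16n}$. We show that $J(\sigma)\le\epsilon_0$, using Le Cam's two-point argument. Write the densities of $P$ and $Q$ with respect to $\bar\sigma$ as $1+\xi$ and $1-\xi$, where $|\xi|\le1$. Then
\begin{equation}\label{eq:js}
I(\sigma)=\frac12\int\big[(1+\xi)\ln(1+\xi)+(1-\xi)\ln(1-\xi)\big]\,d\bar\sigma\ge\frac12\int\xi^2\,d\bar\sigma .
\end{equation}
So the Hellinger affinity of $P$ and $Q$ is $\int\sqrt{1-\xi^2}\,d\bar\sigma\ge1-\int\xi^2d\bar\sigma\ge1-\frac1{8n}$. The affinity of $P^n$ and $Q^n$ is thus at least $\frac78$, and their total variation distance is at most $\sqrt{1-(7/8)^2}<\frac12$. On a sample from $P$, the output of $A_0$ is therefore $\epsilon_0$-good for $Q$ with probability more than $\frac14$. It is $\epsilon_0$-good for $P$ with probability at least $\frac34$. Hence some predictor is $\epsilon_0$-good for both.

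\emph{Arbitrary pairs.} We use a maximum principle, in the spirit of the passage from approximate midpoint convexity to approximate convexity \citep{nn}. Fix $Q_0,Q_1\in\cM$ and $b>16n\epsilon_0$. For $t\in[0,1]$ set
\[
\pi_t:=(1-t)[Q_0]+t[Q_1],\qquad Q_t:=\bar\pi_t,\qquad\Phi(t):=J(\pi_t)-bI(\pi_t).
\]
We have $\Phi(0)=\Phi(1)=0$. The function $t\mapsto J(\pi_t)$ is finite, non-negative and concave, so it is bounded by $2J(\pi_{1/2})$. Thus $\Phi^*:=\sup_t\Phi(t)\in[0,\infty)$.

For $t\in(0,1)$ and $0\le h\le\min\{t,1-t\}$ let $\sigma_h:=\frac12[Q_{t+h}]+\frac12[Q_{t-h}]$. Applying \eqref{eq:chain} to $\pi_t=\frac12\pi_{t+h}+\frac12\pi_{t-h}$ gives
\[
\Phi(t)=\tfrac12\Phi(t+h)+\tfrac12\Phi(t-h)+J(\sigma_h)-bI(\sigma_h).
\]
By \eqref{eq:js} with $\xi=h\,d(Q_1-Q_0)/dQ_t$ and bounded convergence, $I(\sigma_h)$ is continuous in $h$, and it vanishes at $h=0$. If it equals $\frac1{16n}$ for some $h$, the first step gives $\Phi(t)\le\Phi^*+\epsilon_0-\frac b{16n}$. Otherwise it stays below $\frac1{16n}$. We then take $h=\min\{t,1-t\}$, so that one of $t\pm h$ is an endpoint, and get $\Phi(t)\le\frac12\Phi^*+\epsilon_0$. Altogether
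\[
\Phi^*\le\max\Big\{\Phi^*+\epsilon_0-\frac b{16n},\ \frac{\Phi^*}2+\epsilon_0\Big\}.
\]
The first entry is strictly smaller than $\Phi^*$, so $\Phi^*\le2\epsilon_0$. Letting $b\downarrow16n\epsilon_0$ proves \eqref{eq:two}.

\emph{More atoms.} Let $\Psi:=J-16n\epsilon_0I$. We use induction on $s$, the case $w_0=1$ being trivial. Write $\pi=w_0[P_0]+(1-w_0)\pi'$, where $\pi'$ is a prior on $P_1,\dots,P_s$. By \eqref{eq:chain}, the induction hypothesis and \eqref{eq:two},
\[
\Psi(\pi)=(1-w_0)\Psi(\pi')+\Psi\big(w_0[P_0]+(1-w_0)[\bar\pi']\big)\le2\epsilon_0\sum_{r=1}^srw_r+2\epsilon_0 .\qedhere
\]
\end{proof}

The second lemma takes over the job of the witness condition. It bounds what we pay when all high-probability guarantees fail.

\begin{lemma}\label{lem:global}
Under the $(n,\epsilon_0)$-mixture condition, $J(\pi)\le21n\ln(15n)\,\epsilon_0$ for every prior $\pi$.
\end{lemma}
\begin{proof}
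Let $N$ be the power of two with $3n\le N<6n$. For $P\in\cM$ consider the convex set
\[
\cB_P:=\big\{(1-\tfrac1N)P+\tfrac1NQ:\ Q\in\cM\big\}\subset\cM .
\]
We first show that
\begin{equation}\label{eq:local}
J(\sigma)\le3\epsilon_0\qquad\text{for every prior $\sigma$ on }\cB_P .
\end{equation}
Each $P'\in\cB_P$ satisfies $(P')^n\ge(1-\frac1N)^nP^n\ge\frac23P^n$ as measures. So the output of $A_0$ on a sample from $P$ fails to be $\epsilon_0$-good for $P'$ with probability at most $\frac32\cdot\frac14=\frac38$. This has two consequences. Any two members of $\cB_P$ share an $\epsilon_0$-good predictor, so $J\le\epsilon_0$ for priors on $\cB_P$ with two atoms. Also, by averaging over $P'\sim\sigma$, there is an $f$ such that the atoms for which $f$ is not $\epsilon_0$-good have total mass $\beta\le\frac38$.

We now use induction on the number of atoms of $\sigma$. If $\beta=0$, then $J(\sigma)\le\epsilon_0$. Otherwise write $\sigma=(1-\beta)\sigma'+\beta\sigma''$, where $\sigma'$ carries the atoms for which $f$ is $\epsilon_0$-good and $\sigma''$ carries the others. The prior $\sigma''$ has fewer atoms than $\sigma$, and $\bar\sigma',\bar\sigma''\in\cB_P$. So \eqref{eq:chain} gives $J(\sigma)\le(1-\beta)\epsilon_0+3\beta\epsilon_0+\epsilon_0\le3\epsilon_0$, which proves \eqref{eq:local}.

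Next draw $Q_1,\dots,Q_N$ independently from $\pi$, and set $M_i:=\frac1N(Q_1+\dots+Q_i+(N-i)\bar\pi)$. Given $Q_1,\dots,Q_{i-1}$, the random distribution $M_i$ has mean $M_{i-1}$. It lies in $\cB_P$ for $P=\frac1{N-1}(Q_1+\dots+Q_{i-1}+(N-i)\bar\pi)$. By \eqref{eq:local} we have $\E[R^*(M_{i-1})]-\E[R^*(M_i)]\le3\epsilon_0$, and summing over $i$ gives
\[
R^*(\bar\pi)-\E[R^*(M_N)]\le3N\epsilon_0\le18n\epsilon_0 .
\]
Finally let $a_j$ be the expectation of $R^*$ at the average of $2^j$ independent draws from $\pi$. An average of $2^{j+1}$ draws is the midpoint of two averages of $2^j$ draws. Since $I\le\ln2$ for two atoms, \eqref{eq:two} gives $a_{j+1}-a_j\le(2+16n\ln2)\epsilon_0\le14n\epsilon_0$. We have $a_0=\sum_P\pi(P)R^*(P)$ and $a_{\log_2N}=\E[R^*(M_N)]$, so
\[
J(\pi)\le\big(18+14\log_2(6n)\big)n\epsilon_0\le21n\ln(15n)\,\epsilon_0 .\qedhere
\]
\end{proof}

To prove the theorem we run all the given learners, and consider the index of the first output that meets its guarantee. We do not know this index, but its entropy is bounded by a constant. Lemma \ref{lem:curv} shows that, with $n$ further examples, not knowing it costs only $O(\epsilon_0)$. Bounding a Bayesian excess risk through the chain rule of mutual information follows \citet{xr}, and \citet{hmk} combine this with minimax theorems. Those works restrict the loss, and use the information about the whole distribution where we use the index.

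\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a prior $\pi$ on $\cP$ and draw $\mathbf P\sim\pi$. Split a sample from $\mathbf P$ into blocks $S_0,\dots,S_{k-1}$ of size $n$ and further examples $z_1,\dots,z_n$. For $1\le j\le T$ and $0\le i<k$, set $r=(j-1)k+i$, let $g_r$ be the output of $A_j$ on $S_i$, and let $e_r:=\epsilon(\delta_j,n)$. All runs use independent internal randomness. Let $K$ be the smallest $r$ such that $g_r$ is $e_r$-good for $\mathbf P$. If there is none, let $K:=kT$. We set $e_{kT}:=21n\ln(15n)\,\epsilon_0$.

\emph{The law of $K$.} If $K\ge r=(j-1)k+i$, then $A_j$ failed on $S_0,\dots,S_{i-1}$ and, if $j\ge2$, $A_{j-1}$ failed on $S_i,\dots,S_{k-1}$. If $K=kT$, then $A_T$ failed on all blocks. The blocks are independent given $\mathbf P$, so
\[
\Pr(K\ge r)\le\delta_j^{\,i}\,\delta_{j-1}^{\,k-i}\le4^{-r},\qquad\Pr(K=kT)\le\delta_T^{\,k}\le4^{-kT}.
\]
It follows that $\E[K]\le\frac13$ and that
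\begin{equation}\label{eq:eK}
\E[e_K]\le\sum_{j=1}^T\delta_{j-1}^{\,k}\,\epsilon(\delta_j,n)+21\,\delta_T^{\,k}\,n\ln(15n)\,\epsilon_0 .
\end{equation}
Gibbs' inequality with the weights $\frac34\cdot4^{-r}$ bounds the entropy by $H(K)\le\ln\frac43+\frac13\ln4<\frac34$.

\emph{The choice of a sample size.} Let $D_t$ consist of all blocks, all $g_r$, and $z_1,\dots,z_t$. The chain rule for conditional mutual information gives $\sum_{t=0}^{n-1}I(K;z_{t+1}\mid D_t)\le H(K)$. We can therefore fix a $t<n$ with
\begin{equation}\label{eq:t}
I(K;z_{t+1}\mid D_t)\le\frac3{4n}.
\end{equation}

\emph{The risk of the Bayes learner.} Let $\rho$ be the posterior of $\mathbf P$ given $D_t$. A learner that knows $\pi$ can compute $D_t$ and minimize $\sum_P\rho(P)X_f^P$ over $f$ up to an arbitrarily small error. This can be done measurably, because $\pi$ has finite support and the infimum may thus be restricted to a fixed countable subset of $\cF$. The smallest average excess risk under $\pi$ is therefore at most $\E[J(\rho)]$.

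Let $w_r:=\Pr(K=r\mid D_t)$, and let $\rho_r$ be the posterior given $D_t$ and $K=r$, chosen arbitrarily if $w_r=0$. Then $\rho=\sum_rw_r\rho_r$. With $\sigma:=\sum_rw_r[\bar\rho_r]$ we obtain
\begin{align}
\E[J(\rho)]&=\E\Big[\sum_rw_rJ(\rho_r)\Big]+\E[J(\sigma)]\label{s1}\\
&\le\E[e_K]+\E[J(\sigma)]\label{s2}\\
&\le\E[e_K]+2\epsilon_0(1+\E[K])+16n\epsilon_0\,\E[I(\sigma)]\label{s3}\\
&=\E[e_K]+2\epsilon_0(1+\E[K])+16n\epsilon_0\,I(K;z_{t+1}\mid D_t)\label{s4}\\
&\le\E[e_K]+\tfrac83\epsilon_0+12\epsilon_0 .\label{s5}
\end{align}
Step \eqref{s1} is \eqref{eq:chain}. For \eqref{s2}, let $r<kT$ and $w_r>0$. The predictor $g_r$ is part of $D_t$ and is $e_r$-good for every atom of $\rho_r$, so $J(\rho_r)\le e_r$. For $r=kT$ the same inequality is Lemma \ref{lem:global}. Step \eqref{s3} is \eqref{eq:many}. For \eqref{s4}, note that $K$ is a function of $(\mathbf P,D_0)$, so $z_{t+1}$ has law $\mathbf P$ given $(\mathbf P,D_t,K)$. Its law given $D_t$ and $K=r$ is hence $\bar\rho_r$, and $\E[I(\sigma)]$ is the conditional mutual information. Step \eqref{s5} uses $\E[K]\le\frac13$ and \eqref{eq:t}. Inserting \eqref{eq:eK} and taking the supremum over $\pi$ proves \eqref{eq:main}. The last two claims of the theorem follow from the definitions.
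\end{proof}

In the next three examples the problem is regular and $\cP$ is convex.

\paragraph{Simple Example}
Let $\epsilon(\delta,n)=\Gamma/\delta$. Take $k=2$, $\delta_j=4^{-j}$, and the smallest $T$ with $4^T\ge8n$. All levels then lie in $[\frac1{32n},\frac14]$. The sum in \eqref{eq:main} is at most $\frac{16}3\Gamma$, we have $\epsilon_0=4\Gamma$, and $21\delta_T^2n\ln(15n)\le\frac{21\ln(15n)}{64n}\le1$. Hence
\begin{equation}\label{eq:simple}
\gamma^*(3n)\le\big(\tfrac{16}3+64\big)\Gamma\le70\,\Gamma .
\end{equation}
For $\Gamma=\frac1n$ the rate $\frac1n$ is preserved, which answers the question of \citet{mey} in this setting. By Theorem \ref{thm:witness}, the original learner need not attain this rate even if the loss is bounded.

\paragraph{Statistical Learning Example}
Let $\epsilon(\delta,n)=\frac1n(d+\ln\frac1\delta)$ with a complexity term $d\ge0$. Take $k=1$, $\delta_j=4^{-j}$, and the smallest $T$ with $4^T\ge21n\ln(15n)$. Since $\epsilon(4^{-j},n)\le j\,\epsilon(\frac14,n)$ and $\sum_{j\ge1}j4^{1-j}=\frac{16}9$, we get
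\[
\gamma^*(2n)\le\frac{18\,(d+\ln4)}n .
\]
No term $\ln n$ appears, although the learners may depend on $\delta$ and nothing is assumed below the level $\delta_T$.

\paragraph{A Single Confidence Level}
Take $T=1$, $\delta_1=\frac14$ and $k=\lceil\log_4(21n\ln(15n))\rceil$. Then
\begin{equation}\label{eq:single}
\gamma^*(m)\le17\,\epsilon(\tfrac14,n)\qquad\text{for }m=(k+1)n=O(n\log n).
\end{equation}
The next theorem shows that this sample size has the right order, even for bounded losses.

\begin{theorem}\label{thm:lower}
Let $\delta\in(0,\frac14]$, let $n\ge8\ln\frac2\delta$ be even, and let $m\ge1$. There is a problem with finite $\cZ$ and $\cF$, a convex family $\cP$ and $|l|\le\frac32$, such that
\[
\epsilon^*(\delta,n)\le\sqrt{\frac{32\ln(2/\delta)}{\delta n}}
\qquad\text{and}\qquad
\gamma^*(m)\ge\frac18\Big(\frac\delta2\Big)^{8m/n}.
\]
\end{theorem}
\begin{proof}
Let $p:=\frac4n\ln\frac2\delta\le\frac12$ and $d:=2^m+1$. An example is a pair $(x,y)\in\{-1,1\}^d\times\{0,\dots,d\}$. For $\theta\in\{1,\dots,d\}$ define $P_\theta$ as follows. We have $x_\theta=1$, and the other coordinates are independent fair signs. Independently, $y=\theta$ with probability $p$, and $y=0$ otherwise. Let $\cP$ consist of all mixtures $\sum_\theta w_\theta P_\theta$. Let $\cF=\{0,\dots,d\}$, with $l(0,z)=0$ and $l(\theta,z)=\frac12-x_\theta$. The risk of $\theta\ge1$ is then $\frac12-w_\theta$.

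For the upper bound, form a list that contains $0$ and all values of $y$ in the first half of the sample. Minimize the empirical risk of the second half over this list. If $0$ is not optimal, the optimal $\theta$ has $w_\theta>\frac12$, and it is missing from the list with probability at most $(1-\frac p2)^{n/2}\le\frac\delta2$. The list has on average at most $\frac{pn}2$ non-zero entries, and each empirical risk has variance at most $\frac2n$. By Chebyshev's inequality and a union bound, all empirical risks on the list are within $\sqrt{2p/\delta}$ of their means, except with probability $\frac\delta2$. Outside these two events the excess risk is at most $2\sqrt{2p/\delta}$, as claimed.

For the lower bound, draw $\theta$ uniformly and sample $m$ examples from $P_\theta$. With probability $(1-p)^m\ge e^{-2pm}=(\delta/2)^{8m/n}$ all values of $y$ are $0$. Independently, with probability $1-(1-2^{-m})^{2^m}\ge\frac12$, some coordinate other than $\theta$ equals $1$ in all examples. If both happen, the posterior of $\theta$ is uniform on at least two values. Any learner then misses $\theta$ with probability at least $\frac12$, and a miss has excess risk at least $\frac12$.
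\end{proof}

For $\delta=\frac14$ and $m\le\frac1{70}n\ln n$ this gives $\epsilon^*(\frac14,n)\le17n^{-1/2}$, but $\gamma^*(m)\ge\frac18n^{-1/4}$. For $m=O(n)$ and $\delta=n^{-o(1)}$ it gives $\epsilon^*(\delta,n)\le n^{-1/2+o(1)}$, but $\gamma^*(m)\ge n^{-o(1)}$. So a transformation that loses only constant factors has to use polynomially small levels, as \eqref{eq:simple} does.

\paragraph{Families That Are Not Convex}
The generalized witness condition of \citet{gm} replaces $u$ by $\tau(\E[L_f])$, and \citet{mey} remarks that the proof of \eqref{eq:mey} does not cover it. It cannot replace the mixture condition in Theorem \ref{thm:main}. To see this, fix $a>0$ and a sample size $m$. On $\cZ=\{0,1\}$ let $P_0$ be the point mass at $0$, let $P_1$ be uniform, and let $\cP=\{P_0,P_1\}$. Let $\cF=\{f,g\}$ with
\[
l(f,0)=0,\qquad l(f,1)=(2^{m+1}+1)a,\qquad l(g,0)=a,\qquad l(g,1)=0 .
\]
The non-zero excess risks are $X_g^{P_0}=a$ and $X_f^{P_1}=2^ma$. Both distributions satisfy the generalized condition with $\tau(s)=3\max\{1,s\}$ and $c=1$. Returning $f$ exactly on the all-zero sample guarantees $\epsilon(\delta,n)=0$ for all $\delta\ge2^{-n}$. On the other hand, suppose that a learner returns $f$ with probability $q$ after seeing $m$ zeros. Its worst expected excess risk is at least $\max\{(1-q)a,qa\}\ge\frac a2$, and $a$ is arbitrary. Always returning $g$ shows that the mixture condition holds with $\epsilon_0=a$. So the additive term of order $\epsilon_0$ in \eqref{eq:main} is also necessary.

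\paragraph{Improper Learners}
Like \citet{mey}, we measure the excess risk against the class from which the learner chooses. This cannot be relaxed in Theorem \ref{thm:main}. Fix $\delta\le\frac14$, set $\lambda:=2/\delta$, and let $\cP$ contain all distributions on $\{1,\dots,d\}$. Let $\cF$ be the probability vectors with $l(f,z)=\lambda\ln(1/f_z)$, so that $R^*(P)=\lambda H(P)$, where $H$ is the entropy. Allow the learner also to return a permutation $\nu$ of $\{1,\dots,d\}$, with loss $d/\nu(z)$.

A uniformly random $\nu$ has $\Pr(d/\nu(z)>t)\le1/t$. With probability at least $1-\frac\delta2$, its loss is therefore at most $\lambda/P(z)$ for all $z$ in the support of $P$. Truncated at these values, its risk has expectation at most $1+\ln\lambda+H(P)$. By Markov's inequality, $R_P(\nu)-R^*(P)\le\lambda(1+\ln\lambda)$ with probability at least $1-\delta$. This holds for every $P$ and $d$, and uses no data.

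Now let $P$ be uniform on a random set of $2m$ points. After $m$ examples, the posterior mean spreads at least half of its mass evenly over the unseen points. Every allowed output has average loss at least $\ln\frac d{m+1}$ there. So the expected excess risk of any learner is at least $\frac12\ln\frac d{m+1}-\lambda\ln(2m)$, which is unbounded in $d$.

\section{In-Expectation Implies High-Probability}
For the way back, \citet[Section 4]{mey} uses Markov's inequality, and notes that the resulting factor $\frac1\delta$ is worse than the usual $\ln\frac1\delta$. Theorem \ref{thm:main} shows that this weak statement is still enough to recover the expectation bound, up to constant factors.

\begin{theorem}\label{thm:equiv}
Let the problem be regular and $\cP$ convex. Then for every $n\ge1$
\begin{equation}\label{eq:equiv}
\frac1{70}\,\gamma^*(3n)\le\sup_{\frac1{32n}\le\delta\le\frac14}\delta\,\epsilon^*(\delta,n)\le\gamma^*(n).
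\end{equation}
Moreover, $\gamma^*(n)\to0$ if and only if $\epsilon^*(\frac14,n)\to0$.
\end{theorem}
\begin{proof}
By Markov's inequality, a learner with expected excess risk at most $\gamma$ on $\cP$ has the guarantee $\gamma/\delta$ at every level $\delta$. This gives the right inequality and the `only if' part. For every $\Gamma$ larger than the supremum, each level in $[\frac1{32n},\frac14]$ has a learner with the guarantee $\Gamma/\delta$. So \eqref{eq:simple} gives the left inequality. The `if' part follows from \eqref{eq:single}, because $\gamma^*$ is non-increasing.
\end{proof}

For regular convex problems, PAC learnability and learnability in expectation are thus the same property, whatever the tails of the loss. The rates correspond as well. For $\alpha>0$, expected excess risk $O(n^{-\alpha})$ is achievable if and only if $\epsilon^*(\delta,n)\le\frac{C}{\delta n^{\alpha}}$ for some constant $C$, all $\delta\in(0,1)$ and all large $n$.

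\end{document}
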